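\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\maj}{\mathrm{maj}}
\newcommand{\smaj}{\sigma^{\mathrm{maj}}}

\begin{document}
\title{A Short Proof of the Virality Threshold Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the social-learning model of Dasaratha and He, agents with symmetric binary signals sample earlier signals, partly according to popularity, and endorse a fixed number of them. The main theorem of that paper concerns limits of symmetric equilibria as the society grows. If the weight on popularity is positive and at most a critical value, majority rule is the only such limit. Below the critical value, this rule has a single steady state, whose accuracy exceeds that of a private signal. At or above the critical value, every such limit has a steady state in which most sampled signals are wrong. I give a short, self-contained proof of the whole theorem under the original assumptions. The proof reduces the dynamics to one dimension, treats stable and tangential fixed points with a single second-moment estimate, and compares an equilibrium with majority rule at just one point.
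\end{abstract}

\section{Introduction}

A news feed that favors popular stories passes on the judgment of earlier readers, including their mistakes. How much weight can it give to popularity before a mistake can last forever, even among rational readers?

\citet{DH}, henceforth DH, answer this question in a model with a binary state, a uniform prior, and symmetric binary signals. Agents arrive one at a time without knowing their positions. Each sees a private signal and a sample of earlier signals, and endorses a fixed number of the sampled ones. A \emph{virality weight} $\lambda$ governs how strongly endorsements affect later samples. The main result of DH, their Theorem~2, identifies a threshold $\lambda^*$ for limits of symmetric equilibria in large societies. For $0<\lambda\le\lambda^*$, agents follow the sample majority. For $\lambda<\lambda^*$, this behavior leads to a unique steady state, which is informative. For $\lambda\ge\lambda^*$, every limit equilibrium leaves the society permanently misled with positive probability.

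The original proof is long. It tracks a two-dimensional process, invokes the differential-equation method of stochastic approximation, and extends two theorems on urns to that process. It then uses four further lemmas to narrow down equilibrium behavior in stages. This paper proves the same theorem by a shorter route, based on three observations.

First, the dynamics are one-dimensional. DH follow both the share of popularity held by correct signals and the share of correct signals in the pool. Agents are affected only by a weighted average of the two, namely the probability that a sampled signal is correct. Up to a summable error, this average obeys a recursion of its own.

Second, one estimate shows that the process can stay below a given level forever. I rescale its distance from that level by $t^{1/3}$ and bound a second moment. The calculation is the same whether the drift at that level is negative or is tangent to zero.

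Third, an equilibrium needs to be examined at only one point, the lowest zero of its own drift. In a large society, samples are asymptotically at least as accurate as they are at that point. A departure from majority rule that pays on average therefore also pays there. This gives an inequality that both identifies the equilibrium up to the threshold and produces a misleading fixed point beyond it.

The only outside tools are textbook ones: Kakutani's fixed-point theorem, convergence of bounded submartingales, the strong law for bounded martingale differences, and weak compactness of the distributions on $[0,1]$. No result from DH or from the urn literature is assumed.

\subsection{Related Literature}

The model and the theorem are due to DH, whose proof is the only earlier one I know. References to their results use the numbering of the version of June 25, 2026. I keep several of their ideas: majority rule as the benchmark, the pairing of each observation with its mirror image, concavity as the reason for a unique steady state, and the existence argument.

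The probabilistic background is the theory of generalized P\'olya urns. \citet{HLS} prove convergence to fixed points and show that stable ones are reached with positive probability. \citet{Pem} treats touchpoints, where the drift vanishes without changing sign. The insight that a process can approach such a point so slowly that noise never carries it across is his. \citet{Ren} extends these results to one-dimensional recursions with a small bias, the class to which Lemma~\ref{lem:rec} reduces the model. Thus the facts about one-dimensional recursions behind Propositions~\ref{prop:conv}, \ref{prop:trap} and~\ref{prop:half} are known, and I supply short direct proofs. These use standard devices: near-supermartingales as in \citet{RS}, and moment recursions with power rescaling as in \citet{Chung}. The equilibrium step uses the monotone likelihood ratio reasoning associated with \citet{KR}.

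Urn methods are also applied to naive social learning by \citet{ABM} and to the sharing of false news by \citet{DF}. Those papers study different models.

\section{Model}

This section restates the model of DH. The state $\omega\in\{-1,1\}$ is uniformly distributed. Each of $n$ agents has a private signal in $\{-1,1\}$. Given $\omega$, these signals are independent, and each is \emph{correct} (equal to $\omega$) with probability $q\in(1/2,1)$. Fix integers $0<C<K\le n_0$ and a virality weight $\lambda\in[0,1]$.

A pool initially holds $n_0$ seed signals, each with a positive popularity score. Given $\omega$, the seeds and their scores are drawn i.i.d., independently of the private signals, from a law that treats the two states symmetrically. Agents act in a uniformly random order, which they do not observe. Each sees the values of $K$ independent draws from the current pool. A draw is proportional to score with probability $\lambda$, and uniform otherwise. The agent endorses exactly $C$ of the draws, and each endorsement adds one to the score of the signal drawn. Her private signal then joins the pool with score one. Her payoff is a positive multiple of the number of her endorsements that are correct.

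\subsection{Strategies and Limit Equilibrium}

An \emph{observation} is a pair $(s,k)$, where $s$ is the private signal and $k$ is the number of positive draws. A strategy $\sigma$ assigns to each observation a distribution over the number of positive endorsements, which must lie between
\[
L_k=\max\{0,C+k-K\}\qquad\text{and}\qquad U_k=\min\{k,C\}.
\]
Write $\bar\sigma(s,k)$ for the mean of this distribution. The \emph{mirror image} of $(s,k)$ is $(-s,K-k)$. A strategy is \emph{state-symmetric} if $\sigma(s,k)(a)=\sigma(-s,K-k)(C-a)$ for all $s,k,a$. The set
\[
M=\{(s,k):\ k>K/2,\ \text{ or }\ k=K/2\text{ and }s=1\}
\]
contains exactly one observation from each mirror pair.

\begin{defn}
\emph{Majority rule} $\smaj$ makes $U_k$ positive endorsements if $(s,k)\in M$, and $L_k$ otherwise.
\end{defn}

This rule is state-symmetric because $L_{K-k}=C-U_k$.

\begin{defn}
A \emph{symmetric equilibrium} is a Bayesian Nash equilibrium in which all agents use the same state-symmetric strategy. A \emph{limit equilibrium} is a limit of symmetric equilibria $\sigma_j$ of societies with $n_j\to\infty$ agents, the other parameters being fixed.
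\end{defn}

\section{Steady States and Equilibrium}

This section first describes the long run under a fixed strategy and then turns to equilibrium. The theorem is deduced at the end of the section, and the supporting results are proved in the Appendix.

\subsection{Sampling Accuracy and Steady States}

Let infinitely many agents use a state-symmetric strategy $\sigma$. By symmetry we may condition on $\omega=1$, so that positive signals are the correct ones. After $t$ agents have acted, let $x_t$ be the share of the total score held by correct signals, which DH call \emph{viral accuracy}. Let $z_t$ be the share of correct signals in the pool. Each draw of the next agent is correct with probability
\[
r_t=\lambda x_t+(1-\lambda)z_t,
\]
the \emph{sampling accuracy}.

\begin{defn}
A \emph{steady state} of $\sigma$ is a number $x^*$ with $\PP[x_t\to x^*]>0$.
\end{defn}

Put $q_1=q$, $q_{-1}=1-q$, and $P_k(p)=\binom Kk p^k(1-p)^{K-k}$. Define
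\[
F_\sigma(p)=\frac{q+\sum_{s,k}q_sP_k(p)\bar\sigma(s,k)}{1+C},
\qquad
h_\sigma(p)=\lambda F_\sigma(p)+(1-\lambda)q-p .
\]
An agent adds $1+C$ points of score. When sampling accuracy is $p$, the expected share of these points that goes to correct signals is $F_\sigma(p)\in(0,1)$. The \emph{drift} $h_\sigma$ is a polynomial with $h_\sigma(0)>0>h_\sigma(1)$. Its zeros, by which I always mean those in $[0,1]$, form a finite nonempty subset of $(0,1)$. I write $F_\maj$ and $h_\maj$ when $\sigma=\smaj$.

DH work with the \emph{inflow accuracy function} $\phi_\sigma(x)=F_\sigma(\lambda x+(1-\lambda)q)$. Substitution shows that its fixed points $x$ correspond one-to-one to the zeros $p$ of $h_\sigma$, through
\begin{equation}\label{eq:dict}
p=\lambda x+(1-\lambda)q,\qquad x=F_\sigma(p).
\end{equation}

The first lemma is the reduction to one dimension. Let $\E_t$ and $\PP_t$ condition on the seeds and on the history of the first $t$ agents. Let $S_0$ be the initial total score, and put $B=n_0+S_0$.

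\begin{lem}\label{lem:rec}
For every state-symmetric $\sigma$ and every $t\ge0$,
\[
|r_{t+1}-r_t|\le\frac1{t+1}
\qquad\text{and}\qquad
\left|\E_t[r_{t+1}-r_t]-\frac{h_\sigma(r_t)}{t+1}\right|\le\frac B{(t+1)^2}.
\]
\end{lem}

\begin{prop}\label{prop:conv}
Under a state-symmetric $\sigma$, almost surely $r_t$ converges to a zero $r_\infty$ of $h_\sigma$, and $x_t\to F_\sigma(r_\infty)$.
\end{prop}

\subsection{Informative and Misleading Steady States}

\begin{defn}
A steady state $x^*$ is \emph{strictly informative} if $\lambda x^*+(1-\lambda)q>1/2$, and \emph{strictly misleading} if $\lambda x^*+(1-\lambda)q<1/2$.
\end{defn}

To find a misleading steady state, it is enough to find a low zero of the drift. Its stability need not be checked.

\begin{prop}\label{prop:trap}
If $\sigma$ is state-symmetric and $h_\sigma$ has a zero below $1/2$, then $\sigma$ has a strictly misleading steady state.
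\end{prop}

When most sampled signals are correct, majority rule performs well.

\begin{lem}\label{lem:maj}
On $[1/2,1]$, the function $F_\maj$ is concave and satisfies $F_\maj(p)>\min\{p,q\}$. In particular, if $\lambda>0$, then $h_\maj>0$ on $[1/2,q]$.
\end{lem}

\subsection{Equilibrium Steady States}

\begin{defn}
The \emph{critical virality weight} $\lambda^*$ is the infimum of those $\lambda\in[0,1]$ for which $\phi_{\smaj}$ has a fixed point in $[0,1/2]$, with $\inf\emptyset=\infty$.
\end{defn}

\begin{thm}[DH, Theorem 2]\label{thm:main}
In the model of Section 2:
\begin{enumerate}
\item[(a)] If $0<\lambda\le\lambda^*$, then $\smaj$ is a limit equilibrium, and there is no other.
\item[(b)] If $\lambda<\lambda^*$, then $\smaj$ has exactly one steady state. It exceeds $q$, and so is strictly informative.
\item[(c)] If $\lambda\ge\lambda^*$, then each limit equilibrium has a strictly misleading steady state.
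\end{enumerate}
\end{thm}

Two more facts are needed. The first expresses the threshold in terms of the drift. The second is all we need to know about incentives.

\begin{lem}\label{lem:mu}
We have $\lambda^*>0$. The number $\mu(\lambda)=\min_{p\in[0,1/2]}h_\maj(p)$ is positive if $\lambda<\lambda^*$, zero if $\lambda=\lambda^*$, and negative if $\lambda>\lambda^*$.
\end{lem}

\begin{prop}\label{prop:key}
A limit equilibrium exists. If $\lambda>0$ and $\sigma\ne\smaj$ is a limit equilibrium, then the smallest zero $p_0$ of $h_\sigma$ satisfies
\[
p_0<1/2\qquad\text{and}\qquad h_\maj(p_0)<0 .
\]
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) By Proposition~\ref{prop:key}, a limit equilibrium exists, and one different from $\smaj$ would give $\mu(\lambda)<0$. Lemma~\ref{lem:mu} excludes this.

(b) By Lemmas~\ref{lem:maj} and~\ref{lem:mu}, the drift $h_\maj$ is positive on $[0,1/2]$ and concave on $[1/2,1]$. It is negative at $1$, so it has exactly one zero $p$. We have $p>q$ if $\lambda>0$, by Lemma~\ref{lem:maj}, and $p=q$ if $\lambda=0$. By Proposition~\ref{prop:conv}, the only steady state is $F_\maj(p)$, and Lemma~\ref{lem:maj} gives $F_\maj(p)>q$.

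(c) Here $\lambda\ge\lambda^*>0$. Let $\sigma$ be a limit equilibrium. If $\sigma\ne\smaj$, then $h_\sigma$ has a zero below $1/2$ by Proposition~\ref{prop:key}. If $\sigma=\smaj$, it has one because $\mu(\lambda)\le0<h_\maj(1/2)$. In both cases Proposition~\ref{prop:trap} applies.
\end{proof}

\section{Overview of Techniques}

This section explains the arguments in the Appendix and indicates which parts of the original proof they replace.

\subsection{Convergence}

Both $x_t$ and $z_t$ are running averages with step size $1/(t+1)+O(t^{-2})$. Their combination $r_t$ is therefore nearly a running average too, and the mean of each new term depends only on $r_t$. So there is no need to show that $z_t$ is close to $q$. This removes the Chernoff bounds that run through the proofs of Theorem~1 and Lemma~6 in DH. In one dimension, an antiderivative of the drift is a Lyapunov function. It replaces the differential equation and the chain transitive sets in their Proposition~2.

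\subsection{Steady States}

The hard case of Proposition~\ref{prop:trap} is a zero $p$ with positive drift on both sides, as occurs at $\lambda=\lambda^*$. Consider a process at distance $t^{-1/3}$ below $p$. The noise still to come is of order $t^{-1/2}$, which is much smaller. The drift is tangent to zero at $p$, so it closes the gap more slowly than $t^{-1/3}$ shrinks. To make this rigorous, write $y_+=\max\{y,0\}$ and apply the inequality
\begin{equation}\label{eq:square}
(y+\delta)_+^2\le(y_++\delta)^2=y_+^2+2y_+\delta+\delta^2
\end{equation}
to $y=1+t^{1/3}(r_t-p)$. The resulting Lemma~\ref{lem:barrier} uses one stopping time. It replaces both the infinite sequence of crossing times and the auxiliary process in the proof of DH's Theorem~1.

\subsection{Equilibrium}

Equilibrium strategies vary with the size of the society, so convergence under a fixed strategy does not determine beliefs. A second use of \eqref{eq:square}, in Lemma~\ref{lem:position}, provides the required uniformity. It shows that a randomly placed agent asymptotically faces sampling accuracy at least $p_0$, and it takes the place of DH's Lemma~6.

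The likelihood ratio in favor of the sample majority rises with sampling accuracy. Hence an agent who is willing to go against the majority would also be willing to do so if she knew that accuracy was $p_0$. Summing over observations gives $h_\maj(p_0)\le h_\sigma(p_0)=0$. This comparison holds wherever $p_0$ lies. DH instead treat accuracies below $1/2$ in their Lemma~3, treat those between $1/2$ and $q$ by a binomial calculation in their Lemma~4, and estimate beliefs twice. Here beliefs are estimated once, and that calculation is not needed.

\section{Concluding Discussion}

The threshold theorem follows from a scalar recursion, the concavity of majority rule, and one comparison of payoffs. I close with two remarks on the reach of the argument.

\textbf{Fixed Points Stable from One Side.} The proof bypasses Theorem~1 of DH, which says which fixed points are reached. That result also follows from Lemma~\ref{lem:barrier}, as the last proof in the Appendix shows.

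\begin{prop}[DH, Theorem 1]\label{prop:half}
Let $\sigma$ be state-symmetric. Every steady state is a fixed point of $\phi_\sigma$. A fixed point $x^*$ is a steady state if, for some $\epsilon>0$, either $\phi_\sigma(x)>x$ on $(x^*-\epsilon,x^*)$ or $\phi_\sigma(x)<x$ on $(x^*,x^*+\epsilon)$.
\end{prop}

\textbf{What the Reduction Uses.} Lemma~\ref{lem:rec} relies on two features of the model: sampling is a fixed mixture of two rules, and every agent adds the same total score. If the number of endorsements depended on the observation, the two step sizes could differ at first order, and this argument would no longer apply.

\appendix
\section{Proofs}

Estimates for the process are made conditional on the seeds, so $B$ is a constant that does not depend on the strategy. I drop the subscript $\sigma$ when the strategy is fixed. The \emph{reflected process} $1-r_t$ satisfies the bounds of Lemma~\ref{lem:rec} with drift $u\mapsto-h(1-u)$, so every estimate derived from those bounds has a reflected version.

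\begin{proof}[Proof of Lemma \ref{lem:rec}]
Let $\xi_{t+1}\in[0,1]$ be the share of the $1+C$ points added by agent $t+1$ that goes to correct signals. Let $\zeta_{t+1}$ be the indicator that her private signal is correct. Then $\E_t\xi_{t+1}=F(r_t)$, $\E_t\zeta_{t+1}=q$, and
\[
x_{t+1}-x_t=\frac{\xi_{t+1}-x_t}{t+1+S_0/(1+C)},\qquad
z_{t+1}-z_t=\frac{\zeta_{t+1}-z_t}{t+1+n_0}.
\]
Both numerators lie in $[-1,1]$, which gives the first bound. Replacing either denominator by $t+1$ changes that fraction by at most $B/(t+1)^2$. Hence $r_{t+1}-r_t$ is within $B/(t+1)^2$ of
\[
\frac{\lambda\xi_{t+1}+(1-\lambda)\zeta_{t+1}-r_t}{t+1},
\]
whose conditional mean is $h(r_t)/(t+1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:conv}]
Let $H$ be an antiderivative of $h$. By Taylor's theorem and Lemma~\ref{lem:rec}, there is a constant $B'$ with
\[
\E_tH(r_{t+1})\ge H(r_t)+\frac{h(r_t)^2}{t+1}-\frac{B'}{(t+1)^2}.
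\]
Thus $H(r_t)+B'\sum_{i=1}^t i^{-2}$ is a bounded submartingale, and $H(r_t)$ converges almost surely. Taking expectations and summing shows also that $\sum_t h(r_t)^2/(t+1)<\infty$ almost surely.

The steps of $r_t$ tend to zero, so its limit points form an interval, on which $H$ is constant. Since $H$ is a nonconstant polynomial, this interval is a single point $r_\infty$. The finiteness of the series forces $h(r_\infty)=0$.

Finally, $x_t=t^{-1}\sum_{i=1}^t\xi_i+O(1/t)$, and the variables $\xi_i-F(r_{i-1})$ are bounded martingale differences. Their averages tend to zero almost surely, so $x_t\to F(r_\infty)$.
\end{proof}

Proposition~\ref{prop:trap} rests on the following estimate.

\begin{lem}\label{lem:barrier}
Let $p\in(0,1)$ satisfy either $h(p)<0$ or $h(p)=h'(p)=0$. For all large $N$, on the event $\{r_N\le p-N^{-1/3}\}$,
\[
\PP_N[\,r_t>p\text{ for some }t\ge N\,]\le(2B+4)\sum_{t\ge N}t^{-4/3}.
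\]
\end{lem}

\begin{proof}
Under either hypothesis, for all large $N$ we have $h(u)\le(p-u)/3$ whenever $p-N^{-1/3}\le u\le p$. For $t\ge N$ put $Y_t=1+t^{1/3}(r_t-p)$. Then
\[
Y_{t+1}-Y_t=\bigl((t+1)^{1/3}-t^{1/3}\bigr)(r_t-p)+(t+1)^{1/3}(r_{t+1}-r_t).
\]
The coefficient of $r_t-p$ lies between $\frac13(t+1)^{-2/3}$ and $\frac13t^{-2/3}$. By Lemma~\ref{lem:rec}, therefore, $|Y_{t+1}-Y_t|\le2t^{-2/3}$. If $0<Y_t\le1$, then $p-t^{-1/3}<r_t\le p$, and the same lemma gives
\[
\E_t[Y_{t+1}-Y_t]\le(t+1)^{-2/3}\Bigl(h(r_t)-\frac{p-r_t}3\Bigr)+B(t+1)^{-5/3}\le Bt^{-4/3}.
\]
Now apply \eqref{eq:square}, whose middle term $2y_+\delta$ vanishes when $y\le0$. Whenever $Y_t\le1$,
\[
\E_t(Y_{t+1})_+^2\le(Y_t)_+^2+(2B+4)t^{-4/3}.
\]
Let $\tau$ be the first $t\ge N$ with $r_t>p$, that is, with $Y_t>1$. On the event in the statement, $(Y_N)_+=0$. Summing the last inequality over $N\le t<\tau\wedge T$ gives, for each $T\ge N$,
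\[
\PP_N[\tau\le T]\le\E_N(Y_{\tau\wedge T})_+^2\le(2B+4)\sum_{t\ge N}t^{-4/3}.
\]
Let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:trap}]
If $h$ is negative somewhere in $(0,1/2)$, let $p$ be such a point. Otherwise let $p$ be the given zero, which is then a local minimum, so that $h(p)=h'(p)=0$. In both cases $0<p<1/2$ and Lemma~\ref{lem:barrier} applies.

Consider the event that agents $1,\dots,N$ have wrong private signals and agents $2,\dots,N$ draw only wrong signals. It has positive probability, because the first agent's signal can always be drawn. On this event the pool has at most $n_0$ correct signals, with total score at most $S_0+C$, so $r_N=O(1/N)$. Take $N$ large enough that Lemma~\ref{lem:barrier} holds with a bound less than one, and that $r_N\le p-N^{-1/3}$ on the event. Then $\PP[r_\infty\le p]>0$.

This holds for every realization of the seeds, and hence unconditionally. As $h$ has finitely many zeros, some zero $p'<1/2$ has $\PP[r_\infty=p']>0$. By Proposition~\ref{prop:conv} and \eqref{eq:dict}, $F(p')$ is a strictly misleading steady state.
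\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:maj}]
Let $m=\min\{C,K-C\}$. Then
\[
\bar\sigma^{\maj}(s,k)=m\,\mathbf 1\{(s,k)\in M\}+\sum_{i=m+1}^C\mathbf 1\{k\ge i\}.
\]
Indeed, the sum equals $U_k-m$ when $k\ge K/2$ and $L_k$ when $k\le K/2$. Put $T_i=\sum_{k\ge i}P_k$. Taking expectations gives $F_\maj=(q+A)/(1+C)$, where
\[
A=mG+D,\qquad G=\sum_{(s,k)\in M}q_sP_k,\qquad D=\sum_{i=m+1}^CT_i.
\]
We examine $G$ and $D$ using the identity $T_i'(p)=K\binom{K-1}{i-1}p^{i-1}(1-p)^{K-i}$.

If $K=2\ell+1$, then $G=T_{\ell+1}$, and $G'$ is a positive multiple of $[p(1-p)]^\ell$. If $K=2\ell$, then $G=qT_\ell+(1-q)T_{\ell+1}$, and $G'$ is a positive multiple of $[p(1-p)]^{\ell-1}\,(q-(2q-1)p)$. In both cases $\ell\ge1$, and $G'$ is strictly decreasing on $[1/2,1]$. Also $G(1/2)\ge1/2$, because at $p=1/2$ the two strict majorities are equally likely, and a tie belongs to $M$ with probability $q$.

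If $m=C$, then $D=0$. Otherwise $m=K-C<C$, and the second derivatives of the $T_i$ telescope:
\[
D''(p)=K(K-1)\binom{K-2}{m-1}\Bigl[p^{m-1}(1-p)^{C-1}-p^{C-1}(1-p)^{m-1}\Bigr].
\]
This is nonpositive for $p\ge1/2$. Moreover $D(1/2)=(C-m)/2$, since $i\mapsto K+1-i$ preserves the range of summation and $T_i(1/2)+T_{K+1-i}(1/2)=1$.

Thus $A$ is strictly concave on $[1/2,1]$, with $A(1/2)\ge C/2$ and $A(1)=C$. It follows that $A(p)\ge Cp$ on this interval, strictly in its interior. Therefore
\[
F_\maj(p)\ge\frac{q+Cp}{1+C}\ge\min\{p,q\},
\]
where the first inequality is strict if $p=q$ and the second is strict if $p\ne q$. The last claim follows from $h_\maj(p)=\lambda(F_\maj(p)-p)+(1-\lambda)(q-p)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mu}]
Let a fixed point $x$ of $\phi_{\smaj}$ and a zero $p$ of $h_\maj$ correspond under \eqref{eq:dict}. If $x>1/2$, then $p>1/2$ because $q>1/2$. If $p>1/2$, then $x=F_\maj(p)>1/2$ by Lemma~\ref{lem:maj}. So there is a fixed point in $[0,1/2]$ exactly when there is a zero in $[0,1/2]$. Since $h_\maj(0)>0$, this means that $\lambda^*=\inf\{\lambda\in[0,1]:\mu(\lambda)\le0\}$.

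The function $\mu$ is a minimum of affine functions of $\lambda$ with bounded slopes, so it is concave and continuous. Also $\mu(0)=q-1/2>0$. Such a function is either positive throughout, or positive before its first zero and negative after it.
\end{proof}

The proof of Proposition~\ref{prop:key} requires a bound on the accuracy faced by an agent who does not know her position.

\begin{lem}\label{lem:position}
Let $\sigma_j\to\sigma$ be state-symmetric strategies, and let $n_j\to\infty$. Let $R_j$ be the sampling accuracy under $\sigma_j$ at an independent time that is uniform on $\{0,\dots,n_j-1\}$. If $R_j$ converges in distribution to $R$, then $p_0\le R\le p_1$ almost surely, where $p_0$ and $p_1$ are the smallest and largest zeros of $h_\sigma$.
\end{lem}

\begin{proof}
Fix $a\in(0,p_0)$. Since $h_\sigma>0$ on $[0,a]$ and $h_{\sigma_j}\to h_\sigma$ uniformly, there is $c\in(0,1/2)$ such that $h_{\sigma_j}\ge c$ on $[0,a]$ for all large $j$. For these $j$, we have $(a-u)_+h_{\sigma_j}(u)\ge c(a-u)_+^2$ for every $u\in[0,1]$. Let $v_t=\E_0(a-r_t)_+^2\le1$, computed under $\sigma_j$. By \eqref{eq:square} and Lemma~\ref{lem:rec},
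\[
v_{t+1}\le\Bigl(1-\frac{2c}{t+1}\Bigr)v_t+\frac{2B+1}{(t+1)^2}.
\]
Hence, for $t>N\ge1$,
\[
v_t\le\prod_{i=N+1}^t\Bigl(1-\frac{2c}i\Bigr)+\frac{2B+1}N.
\]
Letting $t\to\infty$ and then $N\to\infty$ shows that $v_t\to0$ uniformly over these $j$. Averaging over $t<n_j$ gives $\E_0(a-R_j)_+^2\to0$, and bounded convergence removes the conditioning on the seeds. So $\E(a-R)_+^2=0$ for every $a\in(0,p_0)$, and $R\ge p_0$ almost surely. The reflected argument gives $R\le p_1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Existence is shown as in DH. Fix $n$. The state-symmetric strategies form a nonempty compact convex set. An agent's payoff is continuous in the strategy profile and linear in her own strategy. Against a state-symmetric strategy, the mirror image of a best reply is a best reply, and the average of the two is a state-symmetric best reply. Kakutani's theorem thus gives a symmetric equilibrium for each $n$, and a subsequence of these converges.

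Now let $\lambda>0$, and let $\sigma\ne\smaj$ be the limit of symmetric equilibria $\sigma_j$ of societies with $n_j\to\infty$ agents. Define $R_j$ as in Lemma~\ref{lem:position}. After passing to a subsequence, $R_j$ converges in distribution to some $R$, and $0<p_0\le R<1$ almost surely.

\textbf{Step 1: Every departure from majority rule weakly pays at $p_0$.} Put
\[
w_{s,k}(p)=q_sP_k(p)-q_{-s}P_{K-k}(p).
\]
In society $j$, the observation $(s,k)$ has probability $q_s\E P_k(R_j)$ in state $1$. By symmetry it has probability $q_{-s}\E P_{K-k}(R_j)$ in state $-1$. So the agent makes $U_k$ positive endorsements if $\E w_{s,k}(R_j)>0$, and $L_k$ if $\E w_{s,k}(R_j)<0$. Passing to the limit,
\begin{equation}\label{eq:br}
\E w_{s,k}(R)>0\ \Rightarrow\ \bar\sigma(s,k)=U_k,
\qquad
\E w_{s,k}(R)<0\ \Rightarrow\ \bar\sigma(s,k)=L_k.
\end{equation}
For $p\in(0,1)$, the sign of $w_{s,k}(p)$ is that of the log-likelihood ratio
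\begin{equation}\label{eq:llr}
s\log\frac q{1-q}+(2k-K)\log\frac p{1-p}.
\end{equation}
Let $(s,k)\in M$, and put $d(s,k)=U_k-\bar\sigma(s,k)\ge0$. The expression \eqref{eq:llr} is nondecreasing in $p$. So if $w_{s,k}(p_0)>0$, then $w_{s,k}(R)>0$ almost surely, and $d(s,k)=0$ by \eqref{eq:br}. Equivalently,
\begin{equation}\label{eq:pays}
d(s,k)>0\ \Rightarrow\ w_{s,k}(p_0)\le0.
\end{equation}
By state symmetry, $\bar\sigma^{\maj}-\bar\sigma$ equals $d(s,k)$ at $(s,k)$ and $-d(s,k)$ at its mirror image. Since $h_\sigma(p_0)=0$, we obtain
\begin{equation}\label{eq:compare}
h_\maj(p_0)=h_\maj(p_0)-h_\sigma(p_0)=\frac\lambda{1+C}\sum_{(s,k)\in M}d(s,k)\,w_{s,k}(p_0)\le0,
\end{equation}
and every term in the sum is nonpositive.

\textbf{Step 2: $d(-1,k)>0$ for some $k>K/2$.} Since $\sigma\ne\smaj$ and both are state-symmetric, $d(s,k)>0$ for some $(s,k)\in M$. At a tie in $M$ the expression \eqref{eq:llr} is positive, so \eqref{eq:pays} gives $k>K/2$. If $s=-1$, we are done. If $s=1$, then \eqref{eq:br} gives $\E w_{1,k}(R)\le0$. As $w_{-1,k}<w_{1,k}$ on $(0,1)$, we get $\E w_{-1,k}(R)<0$. By \eqref{eq:br} again, $\bar\sigma(-1,k)=L_k\le\bar\sigma(1,k)<U_k$.

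\textbf{Step 3: Conclusion.} Take $k$ from Step 2. By \eqref{eq:pays}, $w_{-1,k}(p_0)\le0$. As $2k-K\ge1$, it follows from \eqref{eq:llr} that $p_0\le q$. But $h_\maj>0$ on $[1/2,q]$ by Lemma~\ref{lem:maj}, so \eqref{eq:compare} forces $p_0<1/2$. Now \eqref{eq:llr} shows that $w_{-1,k}(p_0)<0$. One term in \eqref{eq:compare} is therefore strictly negative, and $h_\maj(p_0)<0$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The remaining proof concerns only the remark in Section 5.

\begin{proof}[Proof of Proposition \ref{prop:half}]
The first claim follows from Proposition~\ref{prop:conv} and \eqref{eq:dict}. So does the second when $\lambda=0$, since there is then only one fixed point.

Let $\lambda>0$, and let $p^*$ be the zero that corresponds to $x^*$. Since $h(\lambda x+(1-\lambda)q)=\lambda(\phi(x)-x)$, the drift is positive just to the left of $p^*$ or negative just to its right. Choose $0<a<b<1$ so that $p^*$ is the only zero in $[a,b]$, as follows. If $h$ changes sign at $p^*$, take $a<p^*<b$. If $h$ is positive on both sides, take $b=p^*$. If it is negative on both sides, take $a=p^*$. In the last two cases $h'(p^*)=0$. In every case, Lemma~\ref{lem:barrier} applies at $b$, and its reflected version applies at $a$.

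Let $c=(a+b)/2$, and let $N$ be large. With positive probability, the first two agents have opposite private signals, the next $\lfloor cN\rfloor$ agents see only correct signals (private and sampled), and the rest of the first $N$ see only wrong ones. On this event $r_N=c+O(1/N)$. For large $N$, the two bounds from Lemma~\ref{lem:barrier} apply and sum to less than one. So with positive probability $r_t$ stays in $[a,b]$ from time $N$ on. Proposition~\ref{prop:conv} then gives $r_\infty=p^*$ and $x_t\to x^*$.
\end{proof}

\end{document}
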